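# The Worst-Case Size of Adaptive Linear Regression Models for Prediction with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive linear regression lets the regression weights depend on the missingness pattern, within a prescribed class of functions. We determine how large this class must be when the data are jointly Gaussian with arbitrary covariance and each of $d$ features is observed independently with a fixed probability $q$. We allow every class that is linear in its coefficients on each cell of a freely chosen partition of the patterns. For fixed $\epsilon\in(0,1)$, the smallest such class that loses at most $\epsilon$ in $R^2$ on every instance has
$$\exp\Big(H(q)\,d-z_\epsilon\sqrt{q(1-q)d}\,\log d+O\big(\sqrt{d\log d}\big)\Big)$$
coefficients, where $H$ is the binary entropy and $z_\epsilon=\Phi^{-1}((1+\epsilon)/2)$. A finitely adaptive model with a fixed partition attains this size. Polynomial weights have a sharp worst-case threshold, at degree $4q(1-q)d$ for $q\le 1/2$ and at degree $d$ for $q\ge1/2$, up to $o(d)$. Our hard instances are ill-conditioned. For linear classes, the first-order lower bound persists with condition number at most $\exp(d^{4/5})$.

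## 1 Introduction

When features can be missing at prediction time, the best linear predictor depends on which ones are present. Fitting a separate model for each of the $2^d$ patterns (Saar-Tsechansky and Provost, 2007) quickly becomes impractical. Bertsimas, Delarue and Pauphilet (2024), henceforth BDP, propose to share coefficients across patterns. They restrict the weights to a user-chosen class of functions of the pattern, such as affine, polynomial or piecewise constant functions. Their generalization bound adds a bias term to a term proportional to the number of coefficients. Its usefulness therefore depends on whether a small class can have small bias.

Earlier work leaves this question open, even for Gaussian data missing completely at random (MCAR). Le Morvan et al. (2020a) represent the Bayes predictor exactly in a linear space of exponential dimension. Le Morvan et al. (2020b) approximate it by a Neumann series, at a rate that deteriorates with the condition number. Ayme et al. (2023) show that static weights suffice in some high-dimensional models with strongly redundant features. The closest lower bound that we know is that of Ayme et al. (2022), who obtain minimax rates governed by an entropy-like complexity of the pattern distribution. Their bound concerns estimation, over families that include mechanisms other than MCAR. In robust optimization, El Housni and Goyal (2018) show that polynomially many static pieces may barely improve on a single one.

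This paper identifies the best trade-off between size and worst-case bias that any such hierarchy can achieve for Gaussian data with independently missing features.

We first compute the optimal size to second order in the exponent (Section 2.2). To first order, it equals the number $e^{H(q)d}$ of typical patterns. Any class that is exponentially smaller explains almost none of the variance on some instance where the Bayes predictor explains almost all of it. A finitely adaptive model attains the optimum.

We then locate the degree at which the worst-case bias of polynomial weights drops from one to zero (Section 2.3). Unless $q=1/2$, the polynomial hierarchy is exponentially larger than the optimal class. Finally, for linear classes, we obtain the first-order lower bound on instances with a subexponential condition number (Section 3).

## 2 The Size of Adaptive Linear Regression Models

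We define the classes in Section 2.1, compute their optimal size in Section 2.2, and treat polynomial weights in Section 2.3. Proofs are in the appendices.

### 2.1 Model setup

We describe a pattern by its set $S\subseteq[d]$ of observed features.

**Assumption 1.** The vector $(X,Y)\in\mathbb R^d\times\mathbb R$ is centered Gaussian, with $\Sigma=\operatorname{Cov}(X)\succ0$ and $\operatorname{Var}(Y)=1$. The set $S$ is independent of $(X,Y)$ and contains each feature independently with probability $q\in(0,1)$.

We call the law of $(X,Y)$ an *instance*. Throughout, $q$ is fixed, $d$ is large, and logarithms are natural. We write $H(q)=-q\log q-(1-q)\log(1-q)$, and $\Phi$ is the standard normal distribution function. Implicit constants may depend on fixed parameters, but never on the instance or the class.

The risk of a weight vector $v$ is $r(v)=\mathbb E(Y-\langle v,X\rangle)^2$. Let $w^\star(S)$ minimize $r$ among vectors supported on $S$, and let $r^\star(S)$ be its risk. The Bayes predictor is $\langle w^\star(S),X\rangle$.

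A *rule* $w$ assigns to each $S$ a vector $w(S)$ supported on $S$. Its $R^2$ is $1-\mathbb E\,r(w(S))$. As in BDP, the bias of a class $\mathcal C$ of rules is
$$b(\mathcal C)=\inf_{w\in\mathcal C}\mathbb E\,\langle w(S)-w^\star(S),X\rangle^2=\inf_{w\in\mathcal C}\mathbb E\big[r(w(S))-r^\star(S)\big].$$
We write $\bar b(\mathcal C)$ for its supremum over instances. Since the data are centered, a pattern-dependent intercept cannot reduce the bias.

**Linear classes.** A linear class $\mathcal F$ is any vector space of rules, and $p(\mathcal F)$ is its dimension. An example is the order-$t$ class $\mathcal P_t$, in which $w_j(S)$ is $\mathbf 1\{j\in S\}$ times a polynomial of degree at most $t$ in the missingness indicators. The static and affine classes are $\mathcal P_0$ and $\mathcal P_1$.

**Piecewise linear classes.** A rule belongs to $\mathcal F^{(Q)}$ if the patterns can be split into $Q$ cells such that it agrees with a member of $\mathcal F$ on each cell. The *size* of this class is $Q\,p(\mathcal F)$. The partition is free of charge and may depend on the instance. The finitely adaptive models of BDP belong to $\mathcal P_0^{(Q)}$.

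### 2.2 The optimal size of an adaptive class

Let $N_d(\epsilon)$ be the smallest size of a piecewise linear class with worst-case bias at most $\epsilon$.

**Theorem 1.** Under Assumption 1, the following hold.

(a) For fixed $\epsilon\in(0,1)$ and $z_\epsilon=\Phi^{-1}((1+\epsilon)/2)$,
$$\log N_d(\epsilon)=H(q)\,d-z_\epsilon\sqrt{q(1-q)d}\,\log d+O\big(\sqrt{d\log d}\big).$$
The upper bound is attained by a finitely adaptive class whose partition does not depend on the instance. In particular, the formula also holds among linear classes.

(b) For every $\gamma>0$ there is $c>0$ such that the following holds for large $d$. For every piecewise linear class of size at most $e^{(H(q)-\gamma)d}$, there is an instance on which the Bayes predictor has $R^2\ge1-e^{-cd}$ and every rule in the class has $R^2\le e^{-cd}$.

The lower bounds hold however the coefficients and the partition are trained. They rest on a finite-dimensional statement that does not involve the distribution of $S$.

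**Proposition 1.** For every linear class $\mathcal F$, $k\in[d]$ and $\eta\in(0,1)$, there is an instance with two properties:

1. $r^\star(S)\le\eta$ whenever $|S|\ge k$.
2. For every $w\in\mathcal F$ and $0\le h\le d-k$, at most $d\binom dh p(\mathcal F)$ sets of size $k+h$ satisfy $r(w(S))\le1-\eta$.

In this instance, the features are noisy shares of $Y$ in the secret-sharing scheme of Shamir (1979), evaluated at nodes $a_1,\dots,a_d$. A useful weight vector must almost cancel $k-1$ large noise factors. This forces a low-degree combination of its entries to be comparable to $\prod_{j\in S}a_j$. We give these products different orders of magnitude, and a linear space cannot produce more orders of magnitude than its dimension.

The matching construction discards $h$ of the observed features, so that many patterns can use the same reduced model.

**Proposition 2.** Let $h=\Theta(\sqrt d)$ be a positive integer. For large $d$, there is a partition of the patterns into $Q$ cells with
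$$\log Q\le H(q)d-\tfrac h2\log d+O\big(\sqrt{d\log d}\big),$$
such that the class with one weight vector per cell has worst-case bias at most
$$\max_k\mathbb P(k\le|S|<k+h)+3/d.$$

Both propositions thus exchange a factor of about $\binom dh$ in size for the probability of $h$ consecutive values of $|S|$. This is why the second-order terms agree.

### 2.3 Polynomially adaptive regression

Theorem 1(b) already rules out degrees below $(\min\{q,1-q\}-\gamma)d$. The true threshold is higher. Define
$$\tau^\star(q)=\begin{cases}4q(1-q),&q\le1/2,\\ 1,&q\ge1/2.\end{cases}$$

**Theorem 2.** Under Assumption 1, fix $\tau\in(0,1)$ and let $t=\lfloor\tau d\rfloor$. If $\tau<\tau^\star(q)$, then $\bar b(\mathcal P_t)\ge1-e^{-\Omega(d)}$. If $\tau>\tau^\star(q)$, then $\bar b(\mathcal P_t)\le e^{-\Omega(d)}$.

The lower bound uses the fact that an untruncated polynomial must also behave well on patterns of exponentially small probability. Since $p(\mathcal P_t)=d\sum_{i\le t}\binom{d-1}{i}$, we obtain Table 1. Its third row exceeds the first by $\Omega(d)$ whenever $q\ne1/2$.

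| Class | Logarithm of the size needed for worst-case bias $\epsilon$ |
|---|---|
| Best piecewise linear class | $H(q)d-z_\epsilon\sqrt{q(1-q)d}\log d+O(\sqrt{d\log d})$ |
| Finitely adaptive | the same |
| Order-$t$ polynomial | $H(\min\{\tau^\star(q),1/2\})\,d+o(d)$ |
| Fully adaptive | $d\log2+O(\log d)$ |

*Table 1: Worst-case size of the models in the hierarchy, under Assumption 1.*

BDP state a bias bound of $O(d^{t+1}/(t+1)^{3(t+1)})$ for bounded, pattern-wise linear regression functions. It would make degree $2d^{1/3}$ sufficient in their setting, but it does not hold as stated. Take $X$ uniform on $\{\pm1\}^d$ and independent of $S$, with $q=1/2$. The function $\mathbf 1\{1\in S\}X_1(-1)^{|S|}$ is orthogonal to every order-$t$ model with $t\le d-2$, so the bias is $1/2$. Their generalization bound with the true bias in place of this estimate is unaffected.

## 3 Extension to Subexponential Condition Numbers

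The instance in Proposition 1 depends on $\mathcal F$ and is extremely ill-conditioned. Some ill-conditioning is unavoidable. If the condition number $\kappa(\Sigma)$ is bounded, the Neumann series of Le Morvan et al. (2020b) reaches any fixed accuracy at constant degree. For linear classes, however, a subexponential condition number already forces the full exponent $H(q)$.

**Theorem 3.** Under Assumption 1, for large $d$, there is a distribution over instances with $\kappa(\Sigma)\le\exp(d^{4/5})$ that has the following property. Let $\mathcal F$ be any linear class with
$$\log p(\mathcal F)\le H(q)d-d^{2/3}.$$
With probability $1-o(1)$, the Bayes predictor has $R^2\ge1-1/d$ and every rule in $\mathcal F$ has $R^2\le10/d$.

The proof places the nodes at random on the unit circle. The products $\prod_{j\in S}a_j$ then become orthogonal, and Bessel's inequality replaces the count of orders of magnitude.

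## 4 Conclusion

For Gaussian data with independently missing features, no piecewise linear class saves more than a subexponential factor over one model per typical pattern in the worst case. Finite adaptability attains the optimal saving to second order.

These results concern approximation by such classes and give no sample-size lower bound for other methods. Conditional-mean imputation followed by linear regression represents the Bayes predictor exactly with $O(d^2)$ parameters (Le Morvan et al., 2020b). The exponential cost therefore comes from requiring linearity in the coefficients. We do not know the smallest condition number for which Theorem 3 holds.

## Appendix A Proof of Theorem 1

Let $\mathcal L=\{n\in\mathbb Z:|n-qd|\le\sqrt{d\log d}\}$. By Hoeffding's inequality and a direct computation,
$$\mathbb P(|S|\notin\mathcal L)\le\frac2{d^2},\qquad \mathbb P(S=T)=e^{-H(q)d}\Big(\frac q{1-q}\Big)^{|T|-qd}.\tag{A.1}$$
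Stirling's formula gives, for $n\in\mathcal L$, $d'=\Theta(d)$ and $h=\Theta(\sqrt d)$,
$$\log\binom dn=H(q)d+O\big(\sqrt{d\log d}\big),\qquad\log\binom{d'}h=\frac h2\log d+O(\sqrt d).\tag{A.2}$$

**Lemma A.1.** Let $\mathcal G$ be a vector space of complex functions on a finite set. There is $K\ge2$ with the following property. If $g\in\mathcal G$, $g(\omega_1)\ne0$, and $|g(\omega_{i+1})|\ge K|g(\omega_i)|$ for all $i<m$, then $m\le\dim\mathcal G$.

*Proof.* For each set $A$ of $\dim\mathcal G+1$ points, fix a nonzero $\lambda^A\in\mathbb C^A$ with $\sum_{\omega\in A}\lambda^A_\omega g(\omega)=0$ for all $g\in\mathcal G$. Take $K\ge2$ larger than every ratio $\|\lambda^A\|_1/|\lambda^A_\omega|$ with $\lambda_\omega^A\ne0$.

If $m>\dim\mathcal G$, let $A$ consist of the first $\dim\mathcal G+1$ points $\omega_i$. Let $\omega$ be the last of them in the support of $\lambda^A$. The relation gives $|\lambda^A_\omega||g(\omega)|\le\|\lambda^A\|_1|g(\omega)|/K$, a contradiction. ∎

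For nonzero complex nodes $a_1,\dots,a_d$, write $a^S=\prod_{j\in S}a_j$ and $\mu_l(v)=\sum_jv_ja_j^l$. Let $e_i(S)$ be the $i$th elementary symmetric polynomial in $(a_j)_{j\in S}$.

For $k\le n\le d$, let $\mathcal G_{n,k}$ be the complex span of the following functions on sets of size $n$:
$$S\mapsto w_j(S)\,\mathbf 1\{U\subseteq S\},\qquad w\in\mathcal F,\quad j\in[d],\quad|U|=n-k.$$
This space does not depend on the nodes, and
$$\dim\mathcal G_{n,k}\le d\binom d{n-k}p(\mathcal F).\tag{A.3}$$

**Lemma A.2.** For $w\in\mathcal F$, an integer $s$, and $|S|=n\ge k$,
$$g(S):=\sum_{l=0}^{k-1}(-1)^le_{n-l}(S)\,\mu_{l-s}(w(S))=-\sum_{l=k}^{n}(-1)^le_{n-l}(S)\,\mu_{l-s}(w(S)).\tag{A.4}$$
Moreover, $g\in\mathcal G_{n,k}$.

*Proof.* The polynomial $P_S(x)=\prod_{j\in S}(a_j-x)=\sum_l(-1)^le_{n-l}(S)x^l$ vanishes at $a_j$ for $j\in S$. Since $w(S)$ is supported on $S$, we have $\sum_jw_j(S)a_j^{-s}P_S(a_j)=0$. This is (A.4).

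Each $e_{n-l}(S)$ on the right of (A.4) is a linear combination of indicators $\mathbf 1\{U\subseteq S\}$ with $|U|\le n-k$. On sets of size $n$, such an indicator is a constant multiple of
$$\sum_{U'\supseteq U,\ |U'|=n-k}\mathbf 1\{U'\subseteq S\}.$$
Hence $g\in\mathcal G_{n,k}$. ∎

*Proof of Proposition 1.* Let $K$ satisfy Lemma A.1 for all the spaces $\mathcal G_{n,k}$ with $k\le n\le d$. Set
$$B=12K/\eta,\qquad a_j=B^{2^{j-1}},\qquad\Lambda=2^{d+2}/\eta.$$
With independent standard normal variables $Y,Z_l,\xi_j$, define
$$X_j=Y+\Lambda\sum_{l=1}^{k-1}a_j^lZ_l+\delta\xi_j,\tag{A.5}$$
where $\delta>0$ is chosen below. Then $\Sigma\succ0$ and
$$r(v)=(1-\mu_0(v))^2+\Lambda^2\sum_{l=1}^{k-1}\mu_l(v)^2+\delta^2\|v\|^2.\tag{A.6}$$

The nodes are distinct. Every set of size $k$ therefore supports a vector $v$ with $\mu_0(v)=1$ and $\mu_1(v)=\dots=\mu_{k-1}(v)=0$. Choose $\delta$ so that $\delta^2\|v\|^2\le\eta$ for these finitely many vectors. This proves property 1.

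Now fix $w\in\mathcal F$ and $n=k+h$, and define $g$ by (A.4) with $s=0$. Suppose that $|S|=n$ and $r(w(S))\le1-\eta$. By (A.6),
$$\eta/2\le\mu_0(w(S))\le2,\qquad|\mu_l(w(S))|\le1/\Lambda\quad(1\le l<k).$$
Since all nodes exceed one, $\sum_ie_i(S)\le2^da^S$. The first expression in (A.4) then gives $|g(S)-a^S\mu_0(w(S))|\le\eta a^S/4$, so
$$\eta/4\le g(S)/a^S\le3.$$

The numbers $a^S$ are distinct integer powers of $B$. If we order the sets under consideration by $a^S$, consecutive values of $g$ have ratio at least $B\eta/12=K$. Lemma A.1 and (A.3) give property 2. ∎

*Proof of Proposition 2.* We use the standard random construction of covering designs (Erdős and Spencer, 1974), and then make its guarantee uniform over instances.

**The partition.** For $n\in\mathcal L$, let
$$\rho_n=\binom nh\Big/\binom d{n-h}=\binom{d-n+h}h\Big/\binom dn.$$
This is the probability that an $(n-h)$-set lies in an $n$-set when either one is uniformly random. Draw $Q_n=\lceil d/\rho_n\rceil$ independent uniform $(n-h)$-sets, independently for each $n$.

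For $|S|=n\in\mathcal L$, let $T(S)$ be the first set in the $n$th list that is contained in $S$. Put $T(S)=\emptyset$ if there is none, or if $|S|\notin\mathcal L$. The level sets of $T$ form at most $1+\sum_nQ_n$ cells, and (A.2) gives the stated bound on their number.

For an instance, let $u(A)=1-r^\star(A)\in[0,1]$. The rule $S\mapsto w^\star(T(S))$ is constant on each cell. Its excess risk is $\mathbb E_S[u(S)-u(T(S))]$.

**The cost of discarding features.** Let $\phi(n)$ be the average of $u$ over $n$-sets, with $\phi(n)=0$ for $n<0$. The function $u$ is increasing under inclusion, so $\phi$ is nondecreasing. Also $\phi(0)=0$ and $\phi(d)\le1$. Hence
$$\mathbb E[\phi(|S|)-\phi(|S|-h)]=\sum_{k=1}^d(\phi(k)-\phi(k-1))\,\mathbb P(k\le|S|<k+h)\le\max_k\mathbb P(k\le|S|<k+h).\tag{A.7}$$

**Concentration.** Let $\tilde u=\lfloor du\rfloor/d$, and let $V=\mathbb E_S\,\tilde u(T(S))$, viewed as a function of the lists. A given $n$-set contains a member of its list with probability at least $1-e^{-d}$. Conditionally on this event, $T(S)$ is uniform among its $(n-h)$-subsets. Therefore
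$$\mathbb EV\ge\mathbb E\phi(|S|-h)-1/d-2/d^2-e^{-d}.$$

Replacing one member of the $n$th list changes $T(S)$ only for $n$-sets that contain the old or the new member. It thus changes $V$ by at most $2\rho_n$. The squares of these bounds sum to at most $8d\sum_n\rho_n=e^{-\Omega(d)}$. The bounded differences inequality (McDiarmid, 1989) yields
$$\mathbb P(V<\mathbb EV-1/(2d))\le\exp(-e^{\Omega(d)}).\tag{A.8}$$

**Uniformity.** Let $y=\operatorname{Cov}(X,Y)$, so that $u(A)=y_A^\top\Sigma_{AA}^{-1}y_A$. The function $\tilde u$ is determined by the signs of
$$d\,y_A^\top\operatorname{adj}(\Sigma_{AA})\,y_A-i\det\Sigma_{AA},\qquad A\ne\emptyset,\quad i\in[d].$$
These are at most $d2^d$ polynomials of degree at most $d+1$ in $d(d+3)/2$ variables.

By Warren's theorem, $m$ real polynomials of degree at most $D$ in $\ell\le m$ variables realize at most $(8eDm/\ell)^\ell$ sign vectors in $\{-,0,+\}^m$ (Warren, 1968; this form is in Goldberg and Jerrum, 1995). So there are only $e^{O(d^3)}$ possible functions $\tilde u$.

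By (A.8) and a union bound, one choice of lists satisfies
$$\mathbb E_S\,u(T(S))\ge V\ge\mathbb E\phi(|S|-h)-3/d$$
for every instance. Combining this with (A.7) completes the proof. ∎

*Proof of Theorem 1.* Let $\sigma=\sqrt{q(1-q)d}$. By the Berry–Esseen theorem,
$$\max_k\mathbb P(k\le|S|<k+h)=2\Phi\big(h/(2\sigma)\big)-1+O(d^{-1/2}),$$
and $k=\lceil qd-h/2\rceil$ attains this value within the same error.

For the upper bound in (a), apply Proposition 2 with $h=\lfloor2z_\epsilon\sigma-d^{1/4}\rfloor$. The bias is at most $\epsilon-\Omega(d^{-1/4})$. The class is linear, of dimension at most $dQ$, which gives the claimed size.

For the lower bounds, consider a class $\mathcal F^{(Q)}$ of size $N$ and the instance of Proposition 1. Call $S$ *good* for a rule $w$ if $r(w(S))\le1-\eta$. Property 2 shows that any $w\in\mathcal F^{(Q)}$ has at most $d\binom diN$ good sets of size $k+i$.

For (a), take $h=\lceil2z_\epsilon\sigma+d^{1/4}\rceil$, $k=\lceil qd-h/2\rceil$ and $\eta=1/d$. The window $k\le|S|<k+h$ has probability at least $\epsilon+\Omega(d^{-1/4})$. By (A.1) and (A.2), its good sets have total probability at most
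$$N\,dh\binom dh e^{-H(q)d+O(\sqrt d)}=N\exp\big(-H(q)d+z_\epsilon\sigma\log d+O(\sqrt d)\big).$$
This is at most $1/d$ if $\log N\le H(q)d-z_\epsilon\sigma\log d-C\sqrt d$, for a large constant $C$. On every other set in the window, $r(w(S))-r^\star(S)\ge1-2/d$. The excess risk is nonnegative on all sets, so the bias exceeds $\epsilon$ for large $d$.

For (b), take $k=\lceil(q-\beta)d\rceil$ and $\eta=e^{-d}$, with $\beta>0$ small. The good sets with $\big||S|-qd\big|\le\beta d$ have total probability at most
$$N\,d\,\exp\big((H(2\beta)-H(q)+O(\beta))d\big).$$
This is at most $e^{-\gamma d/2}$ if $\beta$ is small enough. Sets outside this window have probability at most $2e^{-2\beta^2d}$. Finally, the $R^2$ of $w$ is at most $\eta+\mathbb P(S\text{ is good})$, while $\mathbb E\,r^\star(S)\le\eta+\mathbb P(|S|<k)$. ∎

## Appendix B Proof of Theorem 2

We work in the complex $L^2$ space of the law of $S$. Let $\Pi_s$ be the orthogonal projection onto polynomials of degree at most $s$ in the indicators $\mathbf 1\{j\in S\}$. Write $\mathbb P_S$ for the probability of the pattern $S$, and set $\nu=\sqrt{q/(1-q)}$. For $\zeta\in\mathbb C$, define the unit vector
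$$\psi_\zeta(S)=(1+|\zeta|^2)^{-d/2}\,\zeta^{|S|}\,\mathbb P_S^{-1/2}.$$

We have $\psi_\nu\equiv1$. In general, $\psi_\zeta$ is a product of $d$ unit vectors, one per coordinate. The centered part of each factor has squared norm
$$\alpha(\zeta)=\frac{|\zeta-\nu|^2}{(1+\nu^2)(1+|\zeta|^2)}.$$
Expanding the product into orthogonal terms gives
$$\|\Pi_s\psi_\zeta\|^2=\mathbb P\big(\mathrm{Bin}(d,\alpha(\zeta))\le s\big).\tag{B.1}$$
Note that $\alpha(-\nu)=4q(1-q)$.

The next two lemmas reflect whether two spherical caps overlap, a dichotomy familiar from potential theory (Criado del Rey and Kuijlaars, 2019). The estimate (B.3) below is an uncertainty principle of the type studied by Polyanskiy and Samorodnitsky (2019).

**Lemma B.1.** For $\tau<\tau^\star(q)$, there is $\gamma\in(0,q)$ with the following property. Every real polynomial $f$ of degree at most $\tau d$ that vanishes on all sets of size less than $k=\lceil(q-\gamma)d\rceil$ satisfies $|\mathbb Ef|\le e^{-\Omega(d)}\|f\|$.

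*Proof.* Assume $\|f\|=1$ and $\mathbb Ef\ne0$, and let $s=\lfloor\tau d\rfloor$. Define
$$\Psi(\zeta)=\sum_Sf(S)\,\mathbb P_S^{1/2}\zeta^{|S|}=(1+|\zeta|^2)^{d/2}\,\mathbb E[f\psi_\zeta].$$
This polynomial is divisible by $\zeta^k$. It is also divisible by $(1+\nu\zeta)^{d-s}$, because a monomial $\mathbf 1\{U\subseteq S\}$ contributes a multiple of $\zeta^{|U|}(1+\nu\zeta)^{d-|U|}$. Moreover,
$$\Psi(\nu)=(1+\nu^2)^{d/2}\,\mathbb Ef,\qquad|\Psi(\zeta)|\le(1+|\zeta|^2)^{d/2}\|\Pi_s\psi_\zeta\|.$$

Let $\varrho=\nu+\beta$ and $\gamma=\beta^2$, with $\beta>0$ small. Apply the Poisson–Jensen formula at $\nu$, in the disc of radius $\varrho$ centered at zero. Each zero $\xi$ inside the disc contributes the negative term $\log|\varrho(\nu-\xi)/(\varrho^2-\bar\xi\nu)|$. We obtain
$$\frac1d\log|\mathbb Ef|\le\frac kd\log\frac\nu\varrho+\frac12\log\frac{1+\varrho^2}{1+\nu^2}+\frac1d\int\log\|\Pi_s\psi_\zeta\|\,d\omega(\zeta)+\frac Jd.\tag{B.2}$$
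Here $\omega$ is harmonic measure at $\nu$, and $J\le0$ collects the zeros away from the origin. Since $q=\nu^2/(1+\nu^2)$, the first two terms sum to at most $O(\beta^2)$. The last two are nonpositive. We show that one of them is at most $-\Omega(\beta)$.

If $q\le1/2$, then $\alpha(-\nu)>\tau$. For small $\beta$, the boundary circle contains an arc around $-\varrho$, of fixed angular width, on which $\alpha-\tau$ is bounded below by a positive constant. On this arc, (B.1) and Hoeffding's inequality give $\|\Pi_s\psi_\zeta\|\le e^{-\Omega(d)}$, uniformly in $\beta$. The Poisson kernel is at least $(\varrho-\nu)/(\varrho+\nu)$, so the arc has harmonic measure $\Omega(\beta)$. The integral term is therefore at most $-\Omega(\beta)$.

If $q>1/2$, then $\nu>1$ and the zero $-1/\nu$ lies inside the disc. It has multiplicity at least $(1-\tau)d$, so
$$\frac Jd\le(1-\tau)\log\frac{\nu+1/\nu}{\varrho+1/\varrho}=-\Omega(\beta).$$

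In both cases, a small fixed $\beta$ bounds (B.2) by a negative constant. ∎

**Lemma B.2.** Let $q<1/2$, $\tau>4q(1-q)$ and $t=\lfloor\tau d\rfloor$. There is $\gamma>0$ such that, with $K=\lfloor(q+\gamma)d\rfloor$, each $0\le n\le K$ admits a real polynomial $\pi_n$ of degree at most $t$ satisfying
$$\pi_n(i)=\mathbf 1\{i=n\}\quad(0\le i\le K),\qquad\mathbb E\big[\pi_n(|S|)^2;\,|S|>K\big]\le e^{-\Omega(d)}.$$

*Proof.* For $n\le K$, put $\varrho=\sqrt{n/(d-n)}$. The function
$$\frac1{2\pi}\int_0^{2\pi}\psi_{\varrho e^{\mathrm i\theta}}\,e^{-\mathrm in\theta}\,d\theta$$
is a multiple of $\mathbf 1\{|S|=n\}$. Its squared norm is $\mathbb P(\mathrm{Bin}(d,n/d)=n)\ge1/(d+1)$.

On the circle of integration, $\alpha\le\sin^2(\arctan\varrho+\arctan\nu)$. For small $\gamma$, this angle is at most $\arcsin\sqrt{q+\gamma}+\arcsin\sqrt q<\pi/2$. We can therefore choose $\gamma$ so that $\tau-\alpha$ is bounded below by a positive constant.

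Let $\mathcal V$ be the real span of the orthogonal functions $\mathbf 1\{|S|=n\}$, $n\le K$. By (B.1), Hoeffding's inequality and the Cauchy–Schwarz inequality,
$$\|u-\Pi_tu\|\le e^{-\Omega(d)}\|u\|\qquad(u\in\mathcal V).\tag{B.3}$$

The projection $\Pi_t$ maps functions of $|S|$ to polynomials in $|S|$ of degree at most $t$. By (B.3), the map $u\mapsto\mathbf 1\{|S|\le K\}\Pi_tu$ on $\mathcal V$ is within $e^{-\Omega(d)}$ of the identity. Thus $\mathbf 1\{|S|=n\}$ has a preimage $u_n$ with $\|u_n\|\le2$. Take $\pi_n=\Pi_tu_n$. On $|S|>K$ it equals $\Pi_tu_n-u_n$, so (B.3) gives the tail bound. ∎

*Proof of Theorem 2.* Suppose first that $\tau<\tau^\star(q)$. Take $k$ from Lemma B.1, applied with some $\tau'\in(\tau,\tau^\star(q))$. Consider the instance (A.5) with $a_j=j$. As in Proposition 1, choose $\delta$ so that $r^\star(S)\le e^{-d}$ for all $|S|\ge k$ and all $\Lambda$. The Bayes risk is then $e^{-\Omega(d)}$.

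Let $w^\Lambda$ minimize the risk over $\mathcal P_t$. Its risk is at most one and every pattern has positive probability, so (A.6) bounds $w^\Lambda$ uniformly in $\Lambda$. Along a sequence $\Lambda\to\infty$, it converges to some $w\in\mathcal P_t$. By (A.6), $\mu_l(w(S))=0$ for all $S$ and $1\le l<k$. When $|S|<k$, these Vandermonde equations force $w(S)=0$.

Hence $f(S)=\mu_0(w(S))$ has degree at most $t+1\le\tau'd$ and vanishes for $|S|<k$. By Lemma B.1, the risks along the sequence have lower limit at least
$$\mathbb E(1-f)^2\ge1-2e^{-\Omega(d)}\|f\|+\|f\|^2\ge1-e^{-\Omega(d)}.$$
This proves the lower bound.

Now suppose that $\tau>\tau^\star(q)$, which implies $q<1/2$. The polynomial $\pi_n$ of Lemma B.2 vanishes at $0,\dots,n-1$. So $\pi_n(x)=\binom xn\tilde\pi_n(x)$ with $\deg\tilde\pi_n\le t-n$. For any instance, define
$$w(S)=\sum_{n=1}^K\tilde\pi_n(|S|)\sum_{T\subseteq S,\ |T|=n}w^\star(T).$$
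This rule belongs to $\mathcal P_t$ and equals $w^\star(S)$ when $|S|\le K$.

Each $\langle w^\star(T),X\rangle$ has standard deviation at most one. For fixed $S$, the standard deviation of $\langle w(S),X\rangle$ is therefore at most $\sum_n|\pi_n(|S|)|$. The excess risk is at most
$$2\,\mathbb P(|S|>K)+2d\sum_{n=1}^K\mathbb E\big[\pi_n(|S|)^2;\,|S|>K\big]=e^{-\Omega(d)}.\qquad∎$$

## Appendix C Proof of Theorem 3

Let $m$ be the largest integer with $2m+1\le qd-\sqrt{d\log d}$. Set $\Lambda=\exp(d^{4/5}/3)$ and $\delta=\exp(-d^{5/9})$. Draw independent uniform angles $\theta_j$, and let $a_j=e^{\mathrm i\theta_j}$. With independent standard normal variables, define
$$X_j=Y\cos m\theta_j+Z\sin m\theta_j+\Lambda\sum_{l=0}^{m-1}\big(Z_l\cos l\theta_j+Z'_l\sin l\theta_j\big)+\delta\xi_j.$$
For large $d$, $\kappa(\Sigma)\le d^2\Lambda^2/\delta^2\le\exp(d^{4/5})$. For real $v$, we have $\mu_{-l}(v)=\overline{\mu_l(v)}$ and
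$$r(v)=|1-\mu_m(v)|^2+\Lambda^2\sum_{l=0}^{m-1}|\mu_l(v)|^2+\delta^2\|v\|^2.\tag{C.1}$$

Let $\mathcal G$ be the direct sum of the spaces $\mathcal G_{n,2m}$ over $n\in\mathcal L$, with functions extended by zero. Let $\Pi$ be the orthogonal projection onto $\mathcal G$ in $L^2$ of the law of $S$, and put $\chi(S)=a^S\mathbf 1\{|S|\in\mathcal L\}$. Finally, let $\mathcal B$ be the family of sets $S$ for which the coefficient vector of $P_S$ has Euclidean norm greater than $\exp(d^{4/5}/4)$.

**Lemma C.1.** With probability $1-o(1)$ over the angles,
$$\mathbb E_S\,r^\star(S)\le1/d,\qquad\mathbb P(S\in\mathcal B)\le e^{-\Omega(d^{3/5})},\qquad\|\Pi\chi\|\le e^{-d^{2/3}/4}.$$

*Proof.* For $|x|=1$, the variable $\log|a_j-x|$ has mean zero and a finite moment generating function on $[-1/2,1/2]$. Bernstein's inequality gives an absolute constant $c>0$ such that, for any fixed set $A$,
$$\mathbb P_\theta\Big(\Big|\sum_{j\in A}\log|a_j-x|\Big|>\lambda\Big)\le2e^{-c\lambda^2/d}\qquad(0\le\lambda\le d).\tag{C.2}$$

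For $|S|\in\mathcal L$, let $T$ consist of the first $2m+1$ elements of $S$. The Vandermonde system $\mu_l(v)=\mathbf 1\{|l|=m\}$, $|l|\le m$, has a unique solution supported on $T$. It is real by conjugation symmetry. Moreover, $v_ja_j^{-m}$ is the sum of the constant and leading coefficients of the Lagrange polynomial of $a_j$, so
$$|v_j|\le2\prod_{i\in T\setminus\{j\}}|a_j-a_i|^{-1}.$$
Condition on each $a_j$ and apply (C.2) with $\lambda=d^{5/9}/2$. Except with probability $2de^{-cd^{1/9}/4}$, we get $r(v)=\delta^2\|v\|^2\le4de^{-d^{5/9}}$. With (A.1), this gives $\mathbb E_\theta\mathbb E_S\,r^\star(S)\le3/d^2$ for large $d$.

The squared coefficient norm of $P_S$ is the average of $|P_S|^2$ over the $(d+1)$th roots of unity. So (C.2) gives $\mathbb E_\theta\mathbb P(S\in\mathcal B)\le2(d+1)e^{-cd^{3/5}/16}$.

For the last bound, we use the usual orthogonality argument against linear methods (see Kamath et al., 2020). Since $\mathbb E_\theta[a^S\overline{a^{S'}}]=\mathbf 1\{S=S'\}$, every fixed unit vector $u$ satisfies
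$$\mathbb E_\theta|\langle\chi,u\rangle|^2\le\max_{|T|\in\mathcal L}\mathbb P(S=T).$$
Sum over an orthonormal basis of $\mathcal G$, which does not depend on the angles. For $n\in\mathcal L$ we have $n-2m=O(\sqrt{d\log d})$. Thus (A.1) and (A.3) give
$$\mathbb E_\theta\|\Pi\chi\|^2\le\exp\big(-d^{2/3}+O(\sqrt d\log^{3/2}d)\big).$$
Markov's inequality now yields all three claims. ∎

*Proof of Theorem 3.* Fix angles that satisfy Lemma C.1. It suffices to consider $w\in\mathcal F$ with risk at most one. Write $\mu_l$ for $\mu_l(w(S))$. By (C.1),
$$\mathbb E|\mu_m|^2\le4,\qquad\mathbb E\sum_{|l|<m}|\mu_l|^2\le2\Lambda^{-2},\qquad\mathbb E\|w(S)\|^2\le\delta^{-2}.$$

Define $g\in\mathcal G$ by (A.4), with $k=2m$ and $s=m$. The second expression in (A.4) gives
$$|g(S)|\le d^{O(\sqrt{d\log d})}\|w(S)\|,\qquad\text{so}\qquad\|g\|\le e^{2d^{5/9}}.$$
Let $A$ be the event that $|S|\in\mathcal L$ and $S\notin\mathcal B$. On $A$, the first expression in (A.4) and the Cauchy–Schwarz inequality give
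$$\big|g(S)\overline{\chi(S)}-\overline{\mu_m}\big|\le e^{d^{4/5}/4}\Big(\sum_{|l|<m}|\mu_l|^2\Big)^{1/2}.$$
Taking expectations and using $\langle g,\chi\rangle=\langle g,\Pi\chi\rangle$, we obtain
$$|\mathbb E\mu_m|\le\|g\|\,\|\Pi\chi\|+\|g\|\,\mathbb P(S\in\mathcal B)^{1/2}+\sqrt2\,e^{d^{4/5}/4}\Lambda^{-1}+2\,\mathbb P(A^c)^{1/2}.$$
The first three terms are $o(1/d)$, because $5/9<3/5<2/3$. The last is at most $4/d$. For large $d$, (C.1) therefore gives
$$\mathbb E\,r(w(S))\ge|1-\mathbb E\mu_m|^2\ge1-10/d.\qquad∎$$

## References

Ayme A, Boyer C, Dieuleveut A, Scornet E (2022) Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.

Ayme A, Boyer C, Dieuleveut A, Scornet E (2023) Naive imputation implicitly regularizes high-dimensional linear models. ICML.

Bertsimas D, Delarue A, Pauphilet J (2024) Adaptive optimization for prediction with missing data. arXiv:2402.01543.

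Criado del Rey JG, Kuijlaars ABJ (2019) An equilibrium problem on the sphere with two equal charges. arXiv:1907.04801.

El Housni O, Goyal V (2018) Piecewise static policies for two-stage adjustable robust linear optimization. Mathematical Programming 169.

Erdős P, Spencer J (1974) Probabilistic Methods in Combinatorics. Academic Press.

Goldberg PW, Jerrum MR (1995) Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18.

Kamath P, Montasser O, Srebro N (2020) Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT.

Le Morvan M, Prost N, Josse J, Scornet E, Varoquaux G (2020a) Linear predictor on linearly-generated data with missing values: non consistency and solutions. AISTATS.

Le Morvan M, Josse J, Moreau T, Scornet E, Varoquaux G (2020b) NeuMiss networks: differentiable programming for supervised learning with missing values. NeurIPS.

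McDiarmid C (1989) On the method of bounded differences. In: Surveys in Combinatorics. Cambridge University Press.

Polyanskiy Y, Samorodnitsky A (2019) Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube. Journal of Functional Analysis 277.

Saar-Tsechansky M, Provost F (2007) Handling missing values when applying classification models. Journal of Machine Learning Research 8.

Shamir A (1979) How to share a secret. Communications of the ACM 22.

Warren HE (1968) Lower bounds for approximation by nonlinear manifolds. Transactions of the American Mathematical Society 133.
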